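\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Dominance of the split-sample test]{On the dominance of the split-sample test for a change in mean of functional data}
\author{Claude}
\date{Autonomous unpublished manuscript}

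\begin{abstract}
The usual principal component test for a change in the mean of functional data estimates the covariance once, from the pooled sample. Banerjee and Mazumder estimate it afresh at every candidate change point. On the evidence of a bias calculation and of simulations, they claimed that this gives a more powerful test. We settle the comparison for Gaussian curves when the number $d$ of components grows with the sample size $N$, possibly in proportion to it, and both tests are held at the same level. For every covariance operator of infinite rank and every shape of change in its Cameron--Martin space, the Pitman efficiency of the split test relative to the pooled test is at least one. When $d$ is proportional to $N$, we give a necessary and sufficient condition on the eigenvalues for the gain to vanish. The gain is strict under polynomial decay, and for Brownian motion and the Brownian bridge the efficiency is asymptotically $(N+d)/(N-d)$. The proof rests on a finite-sample inequality for the truncated inverse of a Wishart operator, and on a central limit theorem which needs no separation of the eigenvalues and no limiting spectral distribution.
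\end{abstract}

\maketitle

\section{Introduction}\label{sec1}

When curves are recorded one after another, a change in their mean function invalidates most of the inference drawn from them. The standard test for such a change is due to \citet{BGHK}. It projects the curves on the first $d$ principal components of the whole sample and adds up the squared, standardized cumulative sums of the scores. We call it the \emph{pooled test}. Under the alternative the change contaminates the pooled covariance estimator. \citet{BM} therefore centre the two segments separately at each candidate change point, and recompute the principal components each time. We call their procedure the \emph{split test}. They showed that their estimator has a smaller asymptotic bias, and concluded that the split test is the more powerful one.

That conclusion does not follow from the bias calculation, because a new covariance estimator also changes the null distribution. In their Table 1, for instance, the higher power for Brownian motion comes with an empirical size of $5.5\%$ against $4.6\%$. Moreover, for fixed $d$ the two statistics are asymptotically equivalent under local alternatives. The question is thus whether the split test is better \emph{at equal level} when $d$ is not negligible in comparison with $N$. This is the situation of moderate samples for which it was proposed. Two natural versions of a change point test need not be ordered at all; see \citet{DVW} for an example with $U$-statistics.

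The available theory does not reach this question. \citet{FHKS} obtain the null limit of the pooled statistic with increasing $d$, but they need distinct eigenvalues and allow at most a small power of $N$. For normal data, tests based on pooled principal components have exact null distributions \citep{Lauter}, but that argument fails when the components depend on the contrast being tested. Hotelling's statistic in proportional dimension is treated by \citet{BS} and \citet{PZ}, without truncation of the spectrum. Recent change point tests avoid the truncation \citep{ARS} or replace it by a smooth regularization \citep{KRW,LX,ZF}. \citet{Wang} recomputes principal components for each contrast in a two-sample problem, in order to remove $o(\sqrt N)$ of them. The closest technical work concerns regression. \citet{GR} find the limiting risk of principal component regression for covariance matrices with a regular limiting spectrum. \citet{CM} and \citet{Cheng} give dimension-free approximations for ridge regression and for analytic spectral filters. These are first-order approximations, whereas a comparison of tests requires the fluctuations of a statistic with a sharp spectral cut-off.

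In this paper we find the asymptotic power of both tests for Gaussian curves with an arbitrary covariance operator, and we prove that the split test is never less efficient than the pooled test. This is a statement of the same kind as the theorem of \citet{CS} on rank tests, with the covariance operator in place of the error density. For $d$ proportional to $N$ we determine exactly when the gain vanishes, and we compute it for the processes simulated by \citet{BM}. The results also hold for the two-sample problem, where they compare principal components of the within-sample covariance with those of the total covariance.

There are two main steps. The first is an integration by parts in the manner of Stein and \citet{Haff}. Applied to a truncated inverse, it produces terms with small denominators $\ell_i-\ell_j$, where $\ell_i$ is a retained and $\ell_j$ a discarded sample eigenvalue. All these terms turn out to have the same sign, so that the classical identities for the inverse Wishart matrix survive as inequalities. The second step uses the same terms to show that the truncated inverse hardly changes when a few observations are added, even if there is no spectral gap.

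Section \ref{sec2} gives the model and the assumptions, and Section \ref{sec3} the tests and the theorems. Examples are in Section \ref{sec4} and concluding remarks in Section \ref{sec5}. All proofs are in the Appendix (Section \ref{sec6}).

\section{Preliminaries and assumptions}\label{sec2}

We observe random elements of $L^2[0,1]$,
\begin{equation}\label{model}
X_i=\mu+\delta_N\Delta\,\one\{i\le k^*\}+Y_i,\qquad i=1,\dots,N,
\end{equation}
and test $H_0:\delta_N=0$. None of $\mu$, $\Delta$, $k^*$ or the covariance of the errors $Y_i$ is known. We write $x\otimes y$ for the operator $f\mapsto\ip{y}{f}x$. The operator, trace and Hilbert--Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$.

\subsection{Assumptions}
\begin{itemize}
\item[A1.] The $Y_i$ are independent centred Gaussian elements with a common covariance operator $C$, which does not depend on $N$ and has infinitely many positive eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$.

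The corresponding eigenfunctions are denoted by $\upsilon_j$, and all operators are considered on their closed span. We put $\Lambda_d=\sum_{j>d}\lambda_j$.

\item[A2.] The number of components $d=d_N$ satisfies $d\to\infty$, $d/N\to c\in[0,1)$ and
\[
\log r_N=o(\sqrt d),\qquad\text{where } r_N=\min\{N,\ d+\Lambda_d/\lambda_d\}.
\]

The last condition holds for \emph{every} $C$ as soon as $d/\log^2N\to\infty$. If the eigenvalues decay polynomially or geometrically, it holds however slowly $d$ grows.

\item[A3.] Under the alternative, $k^*=[N\theta]$ with $\theta\in(0,1)$, $\Delta=C^{1/2}h$ with a fixed $h$ of norm one, and $N\delta_N^2/\sqrt d\to b\in(0,\infty)$.

Thus $\Delta$ is any normalized element of the Cameron--Martin space of the errors. A change outside this space would make the laws of the curves before and after the change mutually singular. The rate of $\delta_N$ is the one at which the pooled test has nontrivial power.
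\end{itemize}

\section{Methodology and main results}\label{sec3}

Let $W$ be a nonnegative operator with eigenvalues $\ell_1\ge\ell_2\ge\cdots$ and orthonormal eigenfunctions $w_j$. If $\ell_d>0$, its \emph{truncated inverse} is
\[
W^-=\sum_{j=1}^d\ell_j^{-1}\,w_j\otimes w_j .
\]
Let $\cV\subset\mathbb R^N$ be the space of vectors whose coordinates add up to zero, and write $Xe=\sum_ie(i)X_i$ for $e\in\cV$. For a unit vector $e\in\cV$ put
\[
W_X=\sum_{i=1}^N(X_i-\bar X)\otimes(X_i-\bar X),\qquad W_e=W_X-Xe\otimes Xe,
\]
\[
S(e)=\ip{Xe}{W_X^-Xe},\qquad T(e)=\ip{Xe}{W_e^-Xe}.
\]
With $u_k=k/N$, the contrast belonging to a split after the $k$th curve is
\[
e_k(i)=\frac{\one\{i\le k\}-u_k}{\sqrt{Nu_k(1-u_k)}} .
\]
The operator $W_X/N$ is the pooled covariance estimator, and $W_{e_k}/N$ is the estimator of \citet{BM}. In this notation the pooled and the split statistics are
\begin{equation}\label{stats}
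S_{N,d}=\sum_{k=1}^{N-1}u_k(1-u_k)S(e_k),\qquad
H_{N,d}=\sum_{k=1}^{N-1}u_k(1-u_k)T(e_k).
\end{equation}

The null distribution of $H_{N,d}$ depends on $C$, so we calibrate both statistics by permutation. Fix $\alpha\in(0,1)$. Each test rejects when its statistic exceeds the $(1-\alpha)$ quantile of its $N!$ values on the rearranged samples. Both tests then have level at most $\alpha$ for every $N$. Their powers are denoted by $\cP_N^S$ and $\cP_N^H$.

\begin{definition}
We write $W\sim\cW_n(C)$ if $W=\sum_{k=1}^nx_k\otimes x_k$ with independent $x_k\sim N(0,C)$. For any $W$ we put
\[
M(W)=C^{1/2}W^-C^{1/2},\qquad \tau_m(W)=\tr M(W)^m .
\]
\end{definition}

Under $H_0$ the operator $W_e$ has the law $\cW_{N-2}(C)$ and is independent of $Xe$. Given $W_e$, the statistic $T(e)$ therefore has mean $\tau_1$ and variance $2\tau_2$. Our first theorem bounds the variance in terms of the mean.

\begin{theorem}\label{thm1}
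Let $W\sim\cW_n(C)$ with $C$ as in A1. For all positive integers $d,q$ with $n\ge d+4q+2$,
\begin{equation}\label{moments}
\|\tau_1\|_{L^q}\le\frac{d}{n-d+1-2q},\qquad
\|\tau_2\|_{L^q}\le\frac{\|\tau_1(1+\tau_1)\|_{L^q}}{n-d+2-4q}.
\end{equation}
\end{theorem}
\noindent Proof: See Section \ref{app1}. \hfill$\square$

\begin{remark}
If $C$ had rank $d$, there would be no truncation. For $q=1$ both bounds would then be equalities, namely the classical moment identities of the inverse Wishart matrix.
\end{remark}

Let $W_Y=\sum_i(Y_i-\bar Y)\otimes(Y_i-\bar Y)$, which has the law $\cW_{N-1}(C)$, and define
\begin{equation}\label{eff}
\cE_N=\frac{d\,\{1+\tau_1(W_Y)\}^2}{N(N-d)\,\tau_2(W_Y)} .
\end{equation}
The next theorem identifies $\cE_N$ as the efficiency of the split test relative to the pooled test. Here $\Phi$ is the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

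\begin{theorem}\label{thm2}
Let A1--A3 hold and put $\xi=\sqrt{5(1-c)}\;b\,\theta^2(1-\theta)^2$. Then
\[
\cP_N^S=\Phi(\xi-z_\alpha)+o(1),\qquad
\cP_N^H=E\,\Phi\big(\xi\sqrt{\cE_N}-z_\alpha\big)+o(1).
\]
\end{theorem}
\noindent Proof: See Section \ref{app4}. \hfill$\square$

\begin{remark}
The efficiency does not depend on $\Delta$, $\theta$, $b$ or $\alpha$. If $c>0$ and $\cE_N$ tends to a constant $\cE$, then the pooled test, keeping the same fraction $c$ of components, needs $\cE N$ curves to match the split test with $N$ curves. So $\cE$ is the Pitman efficiency.
\end{remark}

We now come to the main result. The weight of the discarded part of the spectrum is measured by
\[
\varrho_N=\frac1d\sum_{i=1}^d\frac{\Lambda_d}{N\lambda_i+\Lambda_d}\in(0,1).
\]

\begin{theorem}\label{thm3}
Let A1--A3 hold.
\begin{itemize}
\item[(a)] We have $\cE_N\ge1-o_P(1)$, and hence
\[
\liminf_{N\to\infty}\big(\cP_N^H-\cP_N^S\big)\ge0 .
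\]
\item[(b)] Let $c>0$. Then $\cE_N\ge1+(1-c)\varrho_N/4-o_P(1)$. Conversely, $\cE_N\xrightarrow{P}1$ if $\varrho_N\to0$. Hence $\cP_N^H-\cP_N^S\to0$ if and only if $\varrho_N\to0$.
\end{itemize}
\end{theorem}
\noindent Proof: See Section \ref{app5}. \hfill$\square$

\begin{theorem}\label{thm4}
Let A1 and A2 hold with $c>0$, and suppose that $j^2\lambda_j$ has a positive finite limit. Then
\[
\cE_N\xrightarrow{P}\frac{1+c}{1-c}.
\]
\end{theorem}
\noindent Proof: See Section \ref{app6}. \hfill$\square$

\begin{corollary}\label{cor}
Suppose that $k^*$ is known, and consider the two-sample permutation tests based on $S(e_{k^*})$ and $T(e_{k^*})$. Theorems \ref{thm2} and \ref{thm3} hold for them with the same $\cE_N$ and with $\xi=b\,\theta(1-\theta)\sqrt{(1-c)/2}$.
\end{corollary}
\noindent Proof: See the end of Section \ref{app4}. \hfill$\square$

\begin{remark}
Without truncation one has $T=S/(1-S)$, by the Sherman--Morrison formula. The same is true if the truncated inverse is replaced by $(W+s)^{-1}$ with a fixed $s$. In these cases the two tests of Corollary \ref{cor} coincide. The gain therefore comes from selecting the principal components anew for each split.
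\end{remark}

\section{Examples}\label{sec4}

Let $c>0$ throughout this section.

\subsection{Polynomial and faster decay}
If $\lambda_j\asymp j^{-a}$ with $a>1$, then $\Lambda_d\asymp N\lambda_i$ for $d/2\le i\le d$. Hence $\varrho_N$ stays away from zero, and the split test is strictly more powerful in the limit. If $\lambda_j\asymp\exp(-j^a)$ with $a>0$, then $\varrho_N\to0$, and the two tests have the same limiting power.

\subsection{Brownian motion and Brownian bridge}
For both processes $j^2\lambda_j\to\pi^{-2}$. The changes in Table 1 of \citet{BM} are $t$ and $\sin t$ for the motion, and $0.8\,t(1-t)$ for the bridge. They lie in the respective Cameron--Martin spaces, so Theorem \ref{thm4} applies to all three. Table \ref{tab} is computed from Theorems \ref{thm2} and \ref{thm4}; it is not a simulation.

\begin{table}[ht]
\centering
\caption{Limiting powers for Brownian errors, with $\alpha=0.05$ and $\xi=z_\alpha$.}\label{tab}
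\begin{tabular}{lccccc}\hline
$c=\lim d/N$ & $0$ & $1/10$ & $1/5$ & $1/3$ & $1/2$\\ \hline
Efficiency & $1$ & $11/9$ & $3/2$ & $2$ & $3$\\
Pooled test & $0.50$ & $0.50$ & $0.50$ & $0.50$ & $0.50$\\
Split test & $0.50$ & $0.57$ & $0.64$ & $0.75$ & $0.89$\\ \hline
\end{tabular}

\smallskip
{\small The first column is the limit as $c\downarrow0$.}
\end{table}

\section{Discussions and conclusions}\label{sec5}

The claim of \citet{BM} is correct in the following sense. At equal level and with the same growing number of components, the split test is asymptotically at least as powerful as the pooled test, whatever the covariance. When a positive fraction of the components is retained, it is strictly better unless the discarded part of the spectrum is negligible. By Theorem \ref{thm4} there is no upper bound on the efficiency.

The result has limits. Normality is used throughout the power calculation, although the level of the permutation tests does not depend on it. The alternatives are local, and the shape of the change is fixed; nothing is claimed for shapes which move to higher frequencies as $N$ grows. Finally, we compare the tests at a given $d$, and the theorems do not say that a large $d$ should be chosen.

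\section{Appendix}\label{sec6}

In Sections \ref{app1}--\ref{app3}, $W=GG^*\sim\cW_n(C)$, where the operator $G$ on $\mathbb R^n$ has columns $x_1,\dots,x_n$. The positive eigenvalues $\ell_1>\dots>\ell_n$ are almost surely distinct, because $G^*G$ has a density. We complete $w_1,\dots,w_n$ to an orthonormal basis, put $\ell_j=0$ for $j>n$, and write $A_{ij}=\ip{w_i}{Aw_j}$ for an operator $A$. Further,
\[
t=\frac{\ell_d+\ell_{d+1}}2,\qquad L=\sum_j\frac{C_{jj}}{|\ell_j-t|},\qquad s_d=n\lambda_d+\Lambda_d .
\]
In asymptotic statements $N-n$ is bounded and A2 holds. We write $Z=O_*(a_N)$ if $Z/a_N$ is bounded in $L^q$ as $N\to\infty$, for every finite $q$. Constants $K$ do not depend on $N$.

\subsection{Proof of Theorem \ref{thm1}}\label{app1}
We prove the following lemma at the same time.

\begin{lemma}\label{lem1}
If $d+6\le n\le N$, then $EL\le2d$ and $(n-d-1)E\tau_1\le d(1-\varrho_N/4)$.
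\end{lemma}

First keep only the coordinates along $\upsilon_1,\dots,\upsilon_p$, with $p$ large, so that $G$ is a $p\times n$ matrix. Where $\ell_d>\ell_{d+1}$, the map $W\mapsto W^-$ is smooth, and its differential is $(\dot W^-)_{ij}=\varphi_{ij}\dot W_{ij}$. The coefficients are the symmetric divided differences
\[
\varphi_{ij}=-\frac1{\ell_i\ell_j}\ \ (i,j\le d),\qquad
\varphi_{ij}=\frac1{\ell_i(\ell_i-\ell_j)}>0\ \ (i\le d<j),\qquad
\varphi_{ij}=0\ \ (i,j>d).
\]
We have $\dot W=\dot GG^*+G\dot G^*$. The maps $\dot G\mapsto U\dot GV$ and $\dot G\mapsto U\dot G^*V$ have traces $\tr U\tr V$ and $\tr(U^*V)$. So for fixed matrices $A,A'$ the map $\dot G\mapsto A\dot W^-A'G$ has trace
\begin{equation}\label{trace}
\sum_{i,j}\varphi_{ij}\big(A_{ii}A'_{jj}\ell_j+A_{ji}A'_{ji}\ell_i\big).
\end{equation}

Put $B=CW^-C\ge0$ and consider the vector fields
\[
F_1=CW^-G,\qquad F_2=CW^-CW^-G=BW^-G .
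\]
They satisfy $\tr(G^*C^{-1}F_1)=d$ and $\tr(G^*C^{-1}F_2)=\tau_1$. Formula \eqref{trace} with $(A,A')=(C,I)$ gives
\[
\dv F_1=(n-d-1)\tau_1+D,\qquad
D=\sum_{i\le d<j}\varphi_{ij}(C_{ii}\ell_j+C_{jj}\ell_i)\ge0 .
\]
In $F_2$ the two factors $W^-$ correspond to $(A,A')=(C,CW^-)$ and $(B,I)$. Their terms with $i,j\le d$ add up to $-\tau_1^2-\tau_2$ and $-(d+1)\tau_2$, respectively. The factor $G$ contributes $n\tau_2$. Hence
\begin{align*}
\dv F_2&=(n-d-2)\tau_2-\tau_1^2+\sum_{i\le d<j}\varphi_{ij}\big(C_{ii}C_{jj}+C_{ij}^2+B_{ii}\ell_j+B_{jj}\ell_i\big)\\
&\ge(n-d-2)\tau_2-\tau_1^2 .
\end{align*}
Along $F_1$ we have $\dot W_{ij}=C_{ij}(\one\{i\le d\}+\one\{j\le d\})$, and along $F_2$ the same holds with $B$ in place of $C$. Since $\dot\tau_1=\tr(C\dot W^-)$ and $\dot\tau_2=2\tr(B\dot W^-)$,
\[
\partial_{F_1}\tau_1=2\sum_{i\le d}\sum_j\varphi_{ij}C_{ij}^2\ge-2\tau_2\ge-2\tau_1^2,\qquad
\partial_{F_2}\tau_2=4\sum_{i\le d}\sum_j\varphi_{ij}B_{ij}^2\ge-4\tau_4\ge-4\tau_2^2 .
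\]

We apply the Gaussian identity $E\tr(G^*C^{-1}F)=E\dv F$ to $F=\tau_m^{q-1}F_m$, $m=1,2$. This is legitimate for two reasons. First, the set $\{\ell_d=\ell_{d+1}\}$ is semialgebraic of codimension at least two, so almost every line parallel to a coordinate axis avoids it. Second, $F$ and its first derivatives are bounded by a polynomial in $\ell_1$ and $1/\ell_d$, multiplied by $1+(\ell_d-\ell_{d+1})^{-1}$. The density of $G$ is dominated by a multiple of the density for covariance $\lambda_1I$, so that the density of the eigenvalues is at most a multiple of
\[
\prod_{i\le n}\ell_i^{(p-n-1)/2}e^{-\ell_i/(2\lambda_1)}\prod_{i<j\le n}(\ell_i-\ell_j).
\]
Thus all terms are integrable when $p$ is large. We obtain
\begin{align}
(n-d+1-2q)\,E\tau_1^q+E\big[\tau_1^{q-1}D\big]&\le d\,E\tau_1^{q-1},\label{st1}\\
(n-d+2-4q)\,E\tau_2^q&\le E\big[\tau_2^{q-1}\tau_1(1+\tau_1)\big].\notag
\end{align}
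H\"older's inequality gives \eqref{moments}.

For the lemma we use \eqref{st1} with $q=1$. For $j>d$ we have $t-\ell_j\ge(\ell_d-\ell_j)/2$, and $(\ell_d-\ell_j)^{-1}=\varphi_{dj}\ell_d$. For $i\le d$ we have $\ell_i-t\ge(\ell_i-\ell_{d+1})/2$, and $(\ell_i-\ell_{d+1})^{-1}=\ell_i^{-1}+\varphi_{i,d+1}\ell_{d+1}$. Hence $L\le2(\tau_1+D)$ and $EL\le2d$.

Next, $\sum_{j>d}C_{jj}\ge\Lambda_d$ by Ky Fan's inequality, so that $D\ge\Lambda_d\sum_{i\le d}1/\ell_i$. The number $\sqrt{\ell_i}$ is at most the norm of $G$ with its first $i-1$ rows deleted. This norm has mean at most $\sqrt{n\lambda_i}+\sqrt{\Lambda_{i-1}}$ \citep[Proposition 10.1]{HMT}, and variance at most $\lambda_i$ by the Gaussian Poincar\'e inequality. Since $\Lambda_{i-1}\le d\lambda_i+\Lambda_d$, we get $E\ell_i\le4(n\lambda_i+\Lambda_d)$. Jensen's inequality gives $ED\ge d\varrho_N/4$.

Finally let $p\to\infty$. The quantities $\tau_1,\tau_2,L$ converge almost surely, because $\ell_d>\ell_{d+1}$. Fatou's lemma applies to the left-hand sides of all four inequalities. The right-hand side of the second bound in \eqref{moments} converges, by the first bound with exponent $2q+1$. \hfill$\square$

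\subsection{Stability of the truncated inverse}\label{app2}

\begin{lemma}\label{lem2}
Let $\kappa$ be the smallest number such that $C\le\kappa(W+\ell_d)$. Then
\[
\kappa=O_*(1/n),\qquad n\lambda_d/\ell_d=O_*(1),\qquad \ell_d=O_*(s_d),\qquad s_d=O_P(\ell_d).
\]
\end{lemma}

\begin{proof}
In the basis $(\upsilon_j)$, let $G_1$ consist of the first $d$ rows of $G$ and $G_2$ of the others. Let $\sigma$ be the smallest singular value of the $d\times n$ standard Gaussian matrix obtained by normalizing the rows of $G_1$. For $x\ge1$ and $n\ge d+4$,
\[
\Pr\{1/\sigma\ge xe\sqrt n/(n-d+1)\}\le x^{-(n-d)}
\]
\citep[Proposition 10.4]{HMT}. Hence $1/\sigma=O_*(n^{-1/2})$.

Put $\sigma_2=\min_{\|a\|=1}\|G_2a\|$ and $\zeta=(\|G_2\|-\sigma_2)/\sqrt{\lambda_d}$. The two-sided Chevet inequality \citep[Section 11.2]{Ver} gives the dimension-free bound
\[
E\sup_{\|a\|=1}\big|\,\|G_2a\|-E\|G_2a\|\,\big|\le K\sqrt{n\lambda_d}.
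\]
With Gaussian concentration this yields $\zeta=O_*(\sqrt n)$.

From $G^*G=G_1^*G_1+G_2^*G_2$ we get $\ell_d\ge\max(\lambda_d\sigma^2,\sigma_2^2)$. This proves the second assertion, and shows that $\|G_2\|\le(1+\zeta/\sigma)\sqrt{\ell_d}$. Split a vector as $f=f_1+f_2$ in the same way as $G$. Then
\[
\|C^{1/2}f\|\le\frac{\|G_1^*f_1\|}{\sigma}+\sqrt{\lambda_d}\,\|f\|
\le\frac{\|G^*f\|+(2+\zeta/\sigma)\sqrt{\ell_d}\,\|f\|}{\sigma},
\]
so that $\kappa\le(3+\zeta/\sigma)^2/\sigma^2=O_*(1/n)$.

The ratio $\|G_2\|_2^2/(n\Lambda_d)$ is $O_*(1)$ and tends to one in probability. Moreover $\sigma_2^2\le\|G_2\|_2^2/n\le\|G_2\|^2$. Hence $\Lambda_d=O_P(\ell_d)$ and $\|G_2\|^2=O_*(s_d)$. Finally, $\ell_d$ is at most $\|G_2\|^2$ plus the squared norm of the $d$th row of $G$.
\end{proof}

\begin{lemma}\label{lem3}
Fix $m$ and let $W'=W+\sum_{l=1}^my_l\otimes y_l$, where $(y_l)$ is independent of $W$ and $E\,y_l\otimes y_l\le KdC$. Then, uniformly over such $(y_l)$,
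\[
\|M(W')\|\le2\kappa,\qquad \|M(W')-M(W)\|_1=O_*\Big(\frac{\log r_N}{n}\Big).
\]
\end{lemma}

\begin{proof}
The first bound follows from $(W')^-\le2(W'+\ell_d)^{-1}$ and $C\le\kappa(W'+\ell_d)$. For a function $g$ write
\[
\mathcal D(g)=\big\|C^{1/2}\{g(W')-g(W)\}C^{1/2}\big\|_1 .
\]
As $t\ge\ell_d/2$, we have $C\le2\kappa(W+t)\le2\kappa(W'+t)$. If $g$ is a linear combination of $k$ fractions $1/(x-z)$ with $z\notin[0,\infty)$, then $g(W')-g(W)$ has rank at most $km$ by the resolvent identity. For such $g$, therefore,
\begin{equation}\label{rational}
\mathcal D(g)\le4km\,\kappa\,\sup_{x\ge0}\,(x+t)|g(x)| .
\end{equation}

Let $f(x)=x^{-1}\one\{x>t\}$, so that $f(W)=W^-$. The operator $W'$ has between $d$ and $d+m$ eigenvalues above $t$. Hence $\|C^{1/2}f(W')C^{1/2}-M(W')\|_1\le4m\kappa$, and it suffices to bound $\mathcal D(f)$. For $x\ge0$, $x\ne t$,
\[
f(x)=\frac1{2\pi}\int_{-\pi}^{\pi}g_\vartheta(x)\,d\vartheta,\qquad
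g_\vartheta(x)=\frac1{x-te^{i\vartheta}},\qquad (x+t)|g_\vartheta(x)|\le\frac{\pi}{|\vartheta|}.
\]
Put $\psi_t=\tr C(W+t)^{-1}$ and $U=\sum_l\ip{y_l}{(W+t)^{-1}y_l}$, and choose
\[
\eps=\frac1{1+n\psi_t},\qquad\eta=\frac1{n(2+L)},\qquad\gamma=\eps\eta .
\]
Let $f_\gamma$ be the part of the integral over $\gamma\le|\vartheta|\le\pi$.

By \eqref{rational}, $\mathcal D(g_\vartheta)\le K\kappa/|\vartheta|$. The identity $g_\vartheta(W')-g_\vartheta(W)=-g_\vartheta(W')(W'-W)g_\vartheta(W)$ also gives $\mathcal D(g_\vartheta)\le K\kappa U/\vartheta^2$. Integrating the smaller of the two bounds, we find
\begin{equation}\label{mainarc}
\mathcal D(f_\gamma)\le K\kappa\log(2+U/\gamma).
\end{equation}

For the remaining arc we have $|f-f_\gamma|\le\gamma/(\pi|x-t|)$. We also have $|f-f_\gamma|\le1/x$, because
\[
\operatorname{Re}g_\vartheta(x)=\frac1{2x}\Big(1+\frac{x^2-t^2}{|x-te^{i\vartheta}|^2}\Big)
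\]
and the last fraction is a Poisson kernel up to sign. Use the first bound when $|x-t|\ge\eta t$ and the second otherwise. This gives
\[
|f(x)-f_\gamma(x)|\le g(x):=\frac{\eps}{x+t}+\frac{4\eta^2t}{(x-t)^2+\eta^2t^2}\qquad(x\ge0),
\]
where the case $x=t$ follows by left continuity. The last term is at most $2\eta/|x-t|$, so that $\tr Cg(W)\le\eps\psi_t+2\eta L\le3/n$. Since $(x+t)g(x)\le10$, \eqref{rational} gives $\tr Cg(W')\le3/n+K\kappa$. Consequently
\begin{equation}\label{smallarc}
\mathcal D(f-f_\gamma)\le\tr Cg(W)+\tr Cg(W')\le6/n+K\kappa .
\end{equation}

It remains to bound the logarithm of $U/\gamma=nU(2+L)(1+n\psi_t)$. We have both $\psi_t\le L$ and $\psi_t\le2d\kappa+2\Lambda_d/\ell_d$. By Lemmas \ref{lem1} and \ref{lem2}, $E(n\psi_t)\le Kr_N^2$. Also $EU\le Kd\,E\psi_t$. Thus each of the three factors has expectation at most $Kr_N^3$, and Markov's inequality gives $\log(2+U/\gamma)=O_*(\log r_N)$. Now combine \eqref{mainarc}, \eqref{smallarc} and Lemma \ref{lem2}.
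\end{proof}

\subsection{The weight given to the change}\label{app3}

For $s>0$ put $R_s=(W+s)^{-1}$, $M_s=C^{1/2}R_sC^{1/2}$ and $\psi_s=\tr M_s$. The next lemma is a weak form of known deterministic equivalents for ridge resolvents \citep{CM,Cheng}. We give the short proof, since we need it with no condition on the spectrum.

\begin{lemma}\label{lem4}
Let $s,s'$ be nonrandom with $s_d=O(s)$ and $s_d=O(s')$. Then $\|M_s\|=O_*(1/n)$, $\psi_s=O_*(1)$, $\psi_s-E\psi_s=o_P(1)$, and
\begin{itemize}
\item[(i)] $n^{-1}\tr WR_s=\psi_s/(1+\psi_s)+o_P(1)$;
\item[(ii)] $n\tr M_sM_{s'}=(1+\psi_s)(1+\psi_{s'})\tr(CR_sWR_{s'})+o_P(1)$;
\item[(iii)] $E\ip{\upsilon_j}{M_s\upsilon_j}=(1+o(1))\big/\{s/\lambda_j+n/(1+E\psi_s)\}$, uniformly in $j$;
\item[(iv)] if $s=o(n)$, then $n\ip{h}{M_sh}=1+\psi_s+o_P(1)$.
\end{itemize}
\end{lemma}

\begin{proof}
The first two bounds follow from $\|M_s\|\le\kappa(1+\ell_d/s)$ and $\psi_s\le d\|M_s\|+\Lambda_d/s$. They imply $\|M_s\|_2^2=O_*(1/n)$. Let a superscript $k$ indicate that $x_k$ is left out. The same bounds hold for $M_s^k$, and
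\[
R_sx_k=\frac{R_s^kx_k}{1+a_k},\qquad
R_s^k-R_s=\frac{R_s^kx_k\otimes R_s^kx_k}{1+a_k},\qquad a_k=\ip{x_k}{R_s^kx_k}.
\]
Hence $\|M_s^k-M_s\|_1\le\|M_s^k\|=O_*(1/n)$. Also $\ip{f}{(M_s^k-M_s)f}=O_*(n^{-2})$, uniformly over nonrandom unit vectors $f$. By the Efron--Stein inequality, $\psi_s$ and $n\ip{h}{M_sh}$ have variances $O(1/n)$. Conditioning on $R_s^k$ shows that $a_k=\psi_s+O_*(n^{-1/2})$.

Now (i) follows from $\tr WR_s=\sum_ka_k/(1+a_k)$. For (ii), with $a_k'$ defined from $s'$,
\[
\tr(CR_sWR_{s'})=\sum_k\frac{\ip{R_{s'}^kx_k}{CR_s^kx_k}}{(1+a_k)(1+a_k')} .
\]
Each numerator equals $\tr M_sM_{s'}+O_*(n^{-3/2})$, and $\tr M_sM_{s'}=O_*(1/n)$.

For (iii) put $m_j=E\ip{\upsilon_j}{M_s\upsilon_j}$, and take expectations in
\[
1-\frac{s}{\lambda_j}\ip{\upsilon_j}{M_s\upsilon_j}=\ip{\upsilon_j}{R_sW\upsilon_j}
=\sum_k\frac{\ip{\upsilon_j}{R_s^kx_k}\ip{x_k}{\upsilon_j}}{1+a_k}.
\]
Uniformly in $j$, each numerator is $O_*(1/n)$ and has mean $m_j+O(n^{-2})$. Therefore $1-sm_j/\lambda_j=nm_j/(1+E\psi_s)+O(n^{-1/2})$, which is (iii).

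By symmetry under sign changes, $EM_s$ is diagonal in the basis $(\upsilon_j)$. So (iii) and dominated convergence give $nE\ip{h}{M_sh}=1+E\psi_s+o(1)$ when $s=o(n)$. This proves (iv).
\end{proof}

\begin{lemma}\label{lem5}
We have $n\ip{h}{M(W)h}=1+\tau_1+o_P(1)$.
\end{lemma}

\begin{proof}
Take any nonrandom $s\asymp s_d$, and note that $s=o(n)$. Let $\delta_x$ be the unit mass at $x$. On the compact space $[0,\infty]$ consider the finite measures
\[
\nu_N=\frac1n\sum_{j\le n}\delta_{\ell_j/s},\qquad
\beta_N=\sum_j\frac{C_{jj}}{\ell_j+s}\,\delta_{\ell_j/s},\qquad
\beta_N^\Delta=n\sum_j\frac{\ip{\Delta}{w_j}^2}{\ell_j+s}\,\delta_{\ell_j/s}.
\]
The functions $k_y(x)=(x+1)/(x+y)$, with $y$ a positive rational, span a dense subspace of the continuous functions on $[0,\infty]$. We have $\int k_y\,d\beta_N=\psi_{ys}$ and $\int k_y\,d\beta_N^\Delta=n\ip{h}{M_{ys}h}$.

By Lemmas \ref{lem2} and \ref{lem4}, the three measures and $n\|M_s\|$ are tight, and $t/s$ is tight in $(0,\infty)$. It suffices to argue along subsequences. By Skorokhod's representation we may assume that these objects converge almost surely to $\nu$, $\beta$, $\beta^\Delta$, $\kappa_0$ and $t_0$. Parts (iv) and (i) of Lemma \ref{lem4} give
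\begin{equation}\label{limits}
\beta^\Delta=\beta+\delta_\infty,\qquad
\Big(1+\int k_y\,d\beta\Big)\int\frac{y}{x+y}\,\nu(dx)=1 .
\end{equation}
The second identity extends analytically to all $y\in\mathbb C\setminus(-\infty,0]$.

We claim that $\beta$ has no atom in $(0,\infty)$. Since $C_{jj}\le\|M_s\|(\ell_j+s)$, we have $\beta\le\kappa_0\nu$ on that interval. An atom $x_0$ of $\beta$ would thus be an atom of $\nu$. Both factors in the second identity would then tend to infinity in modulus as $y\to-x_0$ vertically, which is impossible.

So neither $\beta$ nor $\beta^\Delta$ charges $t_0$, and
\[
n\ip{h}{M(W)h}-\tau_1=\int_{(t/s,\infty]}(1+1/x)\,d(\beta_N^\Delta-\beta_N)\longrightarrow1 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm2} and Corollary \ref{cor}}\label{app4}

From now on $\tau_m=\tau_m(W_Y)$. Put $e_*=e_{k^*}$ and $\omega=\delta_N\sqrt{k^*(N-k^*)/N}$. Then
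\[
Xe=Ye+\omega\ip{e}{e_*}\Delta\quad(e\in\cV),\qquad \omega^2/\sqrt d\to b_0:=b\,\theta(1-\theta).
\]
We treat the two tests together by putting
\begin{align*}
Z(e)&=\frac N{\sqrt d}\{T(e)-\tau_1\}, & (A_N,V_N)&=(1+\tau_1,\ N^2\tau_2/d) &&\text{(split test)},\\
Z(e)&=\frac N{\sqrt d}\{S(e)-d/N\}, & (A_N,V_N)&=(1-c,\ 1-c) &&\text{(pooled test)}.
\end{align*}
By Theorem \ref{thm1}, $A_N$ and $V_N$ are $O_*(1)$. Passing to a subsequence, we assume that $(A_N,V_N)$ converges in law to $(A,V)$. Note that $A>0$. We first prove two facts in both cases.

\begin{itemize}
\item[(F1)] Uniformly over unit vectors of $\cV$, $E|Z(e)|\le K$ and $E|Z(e)-Z(e')|\le K\|e-e'\|+o(1)$.
\item[(F2)] Take finitely many sequences of nonrandom unit vectors $e^{(l)}\in\cV$ whose inner products with each other and with $e_*$ converge. Then the $Z(e^{(l)})$ converge in law, jointly with $(A_N,V_N)$. Given $(A,V)$, the limit is normal with means $b_0A\lim\ip{e^{(l)}}{e_*}^2$ and covariances $2V\lim\ip{e^{(l)}}{e^{(l')}}^2$.
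\end{itemize}

\emph{Step 1: the split statistic.}
Let $\cU\subset\cV$ be a subspace of fixed dimension $m$ which contains $e_*$. Let $W_0$ be the sum of $Yf\otimes Yf$ over an orthonormal basis of $\cV\ominus\cU$. It has the law $\cW_{N-1-m}(C)$ and is independent of the restriction of $Y$ to $\cU$. Put $M_0=M(W_0)$.

For a unit vector $e\in\cU$, both $W_e$ and $W_Y$ are extensions of $W_0$ of the kind treated in Lemma \ref{lem3}, because $\Delta\otimes\Delta\le C$. By A2,
\begin{equation}\label{close}
\|M(W_e)-M_0\|_1+\|M(W_Y)-M_0\|_1=o(\sqrt d/N)\quad\text{in every }L^q .
\end{equation}
With $a=\omega\ip{e}{e_*}$ we have
\[
T(e)=\ip{Ye}{W_e^-Ye}+2a\ip{\Delta}{W_e^-Ye}+a^2\ip{h}{M(W_e)h},
\]
and $Ye$ is independent of $(W_0,W_e)$. By \eqref{close}, replacing $W_e$ by $W_0$ in the first term costs $o(\sqrt d/N)$ in $L^1$. Given $W_e$, the second term has standard deviation at most $2|\omega|\,\|M(W_e)\|=O_*(d^{1/4}/N)$.

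In the third term, $W_e$ is built from $n=N-2$ independent Gaussian vectors. Their means are $a'\chi_1\Delta,\dots,a'\chi_n\Delta$, where $\chi\in\mathbb R^n$ is a unit vector and $|a'|\le|\omega|$. The law of $W_e$ does not depend on $\chi$, so we may take $\chi$ uniform on the sphere. We now use the standard second moment argument for mixtures \citep{IS}. By the Cameron--Martin formula, the likelihood ratio of the mixture with respect to the centred law has second moment
\[
E\exp(a'^2\ip{\chi}{\chi'})\le\exp\{\omega^4/(2n)\}=O(1),
\]
where $\chi'$ is an independent copy of $\chi$. Hence the law of $W_e$ is contiguous to $\cW_n(C)$, and Lemma \ref{lem5} holds for $W_e$. With \eqref{close} this gives $N\ip{h}{M(W_e)h}-A_N\to0$ in probability. The convergence also holds in $L^1$, since $N\|M(W_e)\|=O_*(1)$.

We have shown that, uniformly in $\cU$ and $e$,
\begin{equation}\label{expansion}
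Z(e)=Q(e)+b_0A_N\ip{e}{e_*}^2+o_{L^1}(1),
\end{equation}
where $Q(e)=Nd^{-1/2}\{\ip{Ye}{W_0^-Ye}-\tr M_0\}$.

Given $W_0$, the $Q(e)$ are centred with covariances $2V_N^0\ip{e}{e'}^2$, where $V_N^0=N^2\tr M_0^2/d=O_*(1)$. This proves (F1). A linear combination $\sum_lt_lQ(e^{(l)})$ is a centred Gaussian quadratic form. Its operator is the tensor product of $Nd^{-1/2}M_0$ with $\sum_lt_l\,e^{(l)}\otimes e^{(l)}$. This operator has norm $O_P(d^{-1/2})$ and Hilbert--Schmidt norm $O_P(1)$. The conditional characteristic function is therefore
\[
\exp\Big(-V_N^0\sum_{l,l'}t_lt_{l'}\ip{e^{(l)}}{e^{(l')}}^2\Big)+o_P(1).
\]
By \eqref{close}, $(A_N,V_N)=(1+\tr M_0,V_N^0)+o_P(1)$. This proves (F2).

\smallskip
\emph{Step 2: the pooled statistic.}
Regard $X$ as an operator on $\cV$. Then $S(e)=\ip{e}{Pe}$, where $P$ projects on the first $d$ eigenvectors of $X^*X$. Define $y\in\cV$ by
\[
\ip{y}{e}=\sum_j\lambda_j^{-1/2}\ip{h}{\upsilon_j}\ip{Xe}{\upsilon_j},
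\]
and put $\hat y=y/\|y\|$. Then $y\sim N(\omega e_*,I)$, and $X-\Delta\otimes y$ is independent of $y$ and invariant in law under orthogonal maps of $\cV$. So, given $y$, the law of $P$ is invariant under the orthogonal maps which fix $y$.

Let $h'$ be the projection of $h$ on finitely many $\upsilon_j$, and let $f=C^{-1/2}h'$. Then
\[
\|(I-P)X^*f\|^2\le\|f\|^2\tr W_X/d=o_P(N),\qquad E\|y-X^*f\|^2\le(N+\omega^2)\|h-h'\|^2 .
\]
Since $\|h-h'\|$ can be made arbitrarily small, $\|P\hat y\|\xrightarrow{P}1$.

Write $P=w\otimes w+P_1$ with $w=Py/\|Py\|$. (If $Py=0$, let $w$ be a uniform unit vector in the range of $P$.) Given $y$, $P_1$ is a uniformly distributed projection of rank $d-1$ in $y^\perp$, and the component of $w$ in $y^\perp$ is isotropic. Hence $\ip{w}{e}=\|P\hat y\|\ip{\hat y}{e}+O_*(N^{-1/2})$. It follows that both $\ip{\hat y}{e}^2$ and $\ip{w}{e}^2$ equal $\omega^2\ip{e}{e_*}^2/N+o_{L^1}(\sqrt d/N)$.

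Let $\tilde e$ be the projection of $e$ on $y^\perp$, and put $c_N=(d-1)/(N-2)$. Then
\[
S(e)=\ip{w}{e}^2+c_N\big(1-\ip{\hat y}{e}^2\big)+\ip{\tilde e}{(P_1-c_N)\tilde e}.
\]
So \eqref{expansion} holds with $Q(e)=Nd^{-1/2}\ip{\tilde e}{(P_1-c_N)\tilde e}$.

Given $y$, the compression of $P_1$ to an $m$-dimensional subspace of $y^\perp$ has the matrix beta law. This is the law of $(B_1+B_2)^{-1/2}B_1(B_1+B_2)^{-1/2}$ with independent $B_1\sim\cW_{d-1}(I_m)$ and $B_2\sim\cW_{N-1-d}(I_m)$. After subtracting $c_NI_m$ and multiplying by $Nd^{-1/2}$, this matrix is bounded in $L^2$. By the central limit theorem it converges to a symmetric Gaussian matrix whose entries on and above the diagonal are independent, with variance $2(1-c)$ on the diagonal and $1-c$ off it. Since $\|\tilde e-e\|\xrightarrow{P}0$, (F1) and (F2) follow.

\smallskip
\emph{Step 3: summation and permutation.}
For a permutation matrix $\Pi$ put
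\[
\bar Z^\Pi=\frac1N\sum_{k=1}^{N-1}u_k(1-u_k)Z(\Pi e_k).
\]
The values of the test statistic on the rearranged samples are obtained from the $\bar Z^\Pi$ by one increasing affine map. So the test rejects when $\bar Z^I$ exceeds the $(1-\alpha)$ quantile $\hat q_N$ of the $\bar Z^\Pi$.

For $u=u_k$ and $v=u_l$ we have $\ip{e_k}{e_l}=(u\wedge v-uv)/\sqrt{u(1-u)v(1-v)}$. By (F1), $\bar Z^\Pi$ is approximated in $L^1$ by the Riemann sum over the grid $u=1/J,\dots,(J-1)/J$. The error tends to zero, uniformly in $\Pi$, as first $N\to\infty$ and then $J\to\infty$.

Let $\Pi,\Pi'$ be independent uniform permutations, independent of the data. Since $E\ip{\Pi e}{e'}^2=1/(N-1)$ for unit vectors of $\cV$, the grid vectors of the three families $(e_k)$, $(\Pi e_k)$ and $(\Pi'e_k)$ are asymptotically orthogonal across families. Those of the last two are asymptotically orthogonal to $e_*$. Apply (F2) conditionally on $\Pi,\Pi'$, and use
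\[
2\int_0^1\!\!\int_0^1(u\wedge v-uv)^2\,du\,dv=\frac1{45},\qquad
\int_0^1(u\wedge\theta-u\theta)^2\,du=\frac{\theta^2(1-\theta)^2}3 .
\]
We find that, jointly with $(A_N,V_N)$,
\[
\big(\bar Z^I,\bar Z^\Pi,\bar Z^{\Pi'}\big)\xrightarrow{d}
\sqrt{V/45}\,(g_0,g_1,g_2)+\big(b\,\theta^2(1-\theta)^2A/3,\ 0,\ 0\big),
\]
where the $g_i$ are independent standard normal variables, independent of $(A,V)$.

We finish with the argument of \citet{Hoeffding}. For a bounded continuous $f$ put $\bar f(v)=Ef(\sqrt{v/45}\,g_0)$. Then
\[
E\big(E[f(\bar Z^\Pi)\mid X]-\bar f(V_N)\big)^2
=E\big[\{f(\bar Z^\Pi)-\bar f(V_N)\}\{f(\bar Z^{\Pi'})-\bar f(V_N)\}\big]\to0 .
\]
Hence $\hat q_N=z_\alpha\sqrt{V_N/45}+o_P(1)$. The limit of $\bar Z^I-\hat q_N$ has no atom at zero, even if $V$ can vanish, because $A>0$. The power therefore converges to
\[
E\,\Phi\big(\sqrt5\,b\,\theta^2(1-\theta)^2A/\sqrt V-z_\alpha\big),
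\]
where $\Phi(\infty)=1$. For the pooled test $A_N^2/V_N=1-c$, and for the split test $A_N^2/V_N=(1-d/N)\cE_N$. Every subsequence has a further subsequence of the kind considered, so the theorem follows.

For Corollary \ref{cor}, replace $\bar Z^\Pi$ by $Z(\Pi e_*)$. The limiting variance is then $2V$ and the shift is $b_0A$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm3}}\label{app5}

By Theorem \ref{thm2}, only the assertions about $\cE_N$ need proof. Here $W=W_Y$ and $n=N-1$.

Let $c=0$. Theorem \ref{thm1} gives $\limsup\|N^2\tau_2/d\|_{L^q}\le1$ for every $q$. By Markov's inequality $N^2\tau_2/d\le1+o_P(1)$, and so $\cE_N\ge1-o_P(1)$.

Let $c>0$. By Lemma \ref{lem3}, leaving out one of the $n$ Gaussian vectors changes $\tau_1$ and $N\tau_2$ by $O_*(\log N/N)$. By the Efron--Stein inequality, both have variance $O(\log^2N/N)$. Put $\bar\tau=E\tau_1$. The second bound in \eqref{moments}, with $q=1$, gives
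\[
\frac1{\cE_N}=\frac{(1-c)\,N\tau_2}{c\,(1+\tau_1)^2}+o_P(1)\le\frac{\bar\tau}{c\,(1+\bar\tau)}+o_P(1).
\]
By Lemma \ref{lem1}, $\bar\tau\le c(1-\varrho_N/4)/(1-c)+o(1)$. Hence
\[
\cE_N\ge\frac{1-c\varrho_N/4}{1-\varrho_N/4}-o_P(1)\ge1+\frac{(1-c)\varrho_N}{4}-o_P(1).
\]
This proves (a) and the first part of (b).

Suppose finally that $c>0$ and $\varrho_N\to0$. Fix $0<\eps<\min(c,1-c)/2$ and put $d_\pm=d\pm\lceil\eps n\rceil$. The definition of $\varrho_N$ shows that $\Lambda_d=o(n\lambda_{d_-})$. Also $s_{d_+}\le\Lambda_d/\eps$. Choose $s$ with $\Lambda_d=o(s)$ and $s=o(n\lambda_{d_-})$.

We apply Lemmas \ref{lem2} and \ref{lem4} with $d_\pm$ in place of $d$. They give $s/\ell_{d_-}\xrightarrow{P}0$, $\ell_{d_+}/s\xrightarrow{P}0$ and
\[
\sum_{j>d_+}\frac{C_{jj}}{\ell_j+s}\le\frac{\ell_{d_+}+s_{d_+}}{s}\,\psi_{s_{d_+}}=o_P(1).
\]
Moreover $\max_{j\le d_+}C_{jj}/\ell_j=O_P(1/n)$, uniformly in $\eps$. Splitting the spectral sums at $d_-$ and $d_+$, we see that each of
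\[
\|M(W)-M_s\|_1,\qquad|\psi_s-\tr(CR_sWR_s)|,\qquad|n^{-1}\tr WR_s-c|
\]
is at most $\eps\,O_P(1)+o_P(1)$, with the $O_P(1)$ uniform in $\eps$. Insert this in parts (i) and (ii) of Lemma \ref{lem4}, with $s'=s$, and let $\eps\downarrow0$. We obtain $\tau_1\xrightarrow{P}c/(1-c)$ and $N\tau_2\xrightarrow{P}c/(1-c)^3$. Hence $\cE_N\xrightarrow{P}1$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm4}}\label{app6}

Let $j^2\lambda_j\to\lambda$. We return to the proof of Lemma \ref{lem5}, with $W=W_Y$ and $s=\pi^2\lambda/(4n)\asymp s_d$. To the measures considered there we add
\[
\Gamma_N=n\sum_{i,j}\frac{C_{ij}^2}{(\ell_i+s)(\ell_j+s)}\,\delta_{(\ell_i/s,\,\ell_j/s)}
\]
on $[0,\infty]^2$. It satisfies $\iint k_y(x)k_{y'}(x')\,d\Gamma_N=n\tr M_{ys}M_{y's}$. In particular its mass is tight, and we may assume that $\Gamma_N\to\Gamma$.

Put $\psi=\psi(y)=\int k_y\,d\beta$. Summing Lemma \ref{lem4}(iii) over $j$ gives a Riemann sum, and in the limit
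\[
\psi=\int_0^\infty\frac{dx}{(1+\psi)^{-1}+\pi^2yx^2/4}=\sqrt{\frac{1+\psi}{y}} .
\]
Thus $y=\psi^{-1}+\psi^{-2}$, or equivalently $\psi=1/y+\psi/(1+\psi)$. By \eqref{limits}, $\psi/(1+\psi)=\int x(x+y)^{-1}\nu(dx)$. Since the functions $k_y$ determine a measure,
\[
\beta(dx)=\delta_0(dx)+\frac{x}{x+1}\,\nu(dx).
\]
In particular $\nu$ has no atom at $t_0$. As $\nu_N(t/s,\infty]=d/n$, it follows that
\[
\tau_1\longrightarrow\int_{(t_0,\infty]}(1+1/x)\,d\beta=\nu(t_0,\infty]=c .
\]

Next let $y'\ne y$ and $\psi'=\psi(y')$. Then $\tr(CR_{ys}WR_{y's})$ converges to
\[
\mathcal J=\int k_y\,k_{y'}\,\frac{x}{x+1}\,d\beta=\frac{y\psi-y'\psi'}{y-y'}=\frac{\psi\psi'}{\psi\psi'+\psi+\psi'} .
\]
By Lemma \ref{lem4}(ii),
\[
\iint k_y(x)k_{y'}(x')\,d\Gamma=(1+\psi)(1+\psi')\,\mathcal J=\psi\psi'+\mathcal J .
\]
So $\Gamma$ is the sum of the product measure $\beta\times\beta$ and of the measure $x(x+1)^{-1}\beta(dx)$ placed on the diagonal. It does not charge the lines $x=t_0$ and $x'=t_0$. Therefore
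\[
n\tau_2=\iint_{(t/s,\infty]^2}(1+1/x)(1+1/x')\,d\Gamma_N\longrightarrow c^2+c .
\]
The two limits are constants which do not depend on the subsequence, so they hold in probability. By \eqref{eff},
\[
\cE_N\xrightarrow{P}\frac{c\,(1+c)^2}{(1-c)(c+c^2)}=\frac{1+c}{1-c}.
\]
\hfill$\square$

\begin{thebibliography}{99}
\small

\bibitem[Aue et~al.(2018)]{ARS}
A.~Aue, G.~Rice and O.~S\"onmez. Detecting and dating structural breaks in functional data without dimension reduction. \emph{J. R. Stat. Soc. B}, 80:509--529, 2018.

\bibitem[Bai and Saranadasa(1996)]{BS}
Z.~Bai and H.~Saranadasa. Effect of high dimension: by an example of a two sample problem. \emph{Statist. Sinica}, 6:311--329, 1996.

\bibitem[Banerjee and Mazumder(2015)]{BM}
B.~Banerjee and S.~Mazumder. On existence of a change in mean of functional data. arXiv preprint, March 2015.

\bibitem[Berkes et~al.(2009)]{BGHK}
I.~Berkes, R.~Gabrys, L.~Horv\'ath and P.~Kokoszka. Detecting changes in the mean of functional observations. \emph{J. R. Stat. Soc. B}, 71:927--946, 2009.

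\bibitem[Cheng(2026)]{Cheng}
C.~Cheng. Dimension-free spectral laws and the risk of spectral filters. arXiv:2611.21254, 2026.

\bibitem[Cheng and Montanari(2024)]{CM}
C.~Cheng and A.~Montanari. Dimension free ridge regression. \emph{Ann. Statist.}, 52:2879--2912, 2024.

\bibitem[Chernoff and Savage(1958)]{CS}
H.~Chernoff and I.~R. Savage. Asymptotic normality and efficiency of certain nonparametric test statistics. \emph{Ann. Math. Statist.}, 29:972--994, 1958.

\bibitem[Dehling et~al.(2026)]{DVW}
H.~Dehling, D.~Vogel and M.~Wendler. First versus full or first versus last: U-statistic change-point tests under fixed and local alternatives. arXiv:2602.16789, 2026.

\bibitem[Fremdt et~al.(2014)]{FHKS}
S.~Fremdt, L.~Horv\'ath, P.~Kokoszka and J.~G. Steinebach. Functional data analysis with increasing number of projections. \emph{J. Multivariate Anal.}, 124:313--332, 2014.

\bibitem[Green and Romanov(2024)]{GR}
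A.~Green and E.~Romanov. The high-dimensional asymptotics of principal component regression. arXiv:2405.11676, 2024.

\bibitem[Haff(1979)]{Haff}
L.~R. Haff. An identity for the Wishart distribution with applications. \emph{J. Multivariate Anal.}, 9:531--544, 1979.

\bibitem[Halko et~al.(2011)]{HMT}
N.~Halko, P.-G. Martinsson and J.~A. Tropp. Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions. \emph{SIAM Rev.}, 53:217--288, 2011.

\bibitem[Hoeffding(1952)]{Hoeffding}
W.~Hoeffding. The large-sample power of tests based on permutations of observations. \emph{Ann. Math. Statist.}, 23:169--192, 1952.

\bibitem[Ingster and Suslina(2003)]{IS}
Yu.~I. Ingster and I.~A. Suslina. \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.

\bibitem[Kirch et~al.(2026)]{KRW}
C.~Kirch, H.~Rano\v{s}ov\'a and M.~Wendler. Fully functional weighted testing for abrupt and gradual location changes in functional time series. arXiv:2601.16058, 2026.

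\bibitem[L\"auter(1996)]{Lauter}
J.~L\"auter. Exact $t$ and $F$ tests for analyzing studies with multiple endpoints. \emph{Biometrics}, 52:964--970, 1996.

\bibitem[Li and Xu(2026)]{LX}
H.~Li and H.~Xu. Adaptable high-dimensional change point detection via ridge regularization. arXiv:2605.24838, 2026.

\bibitem[Pan and Zhou(2011)]{PZ}
G.~M. Pan and W.~Zhou. Central limit theorem for Hotelling's $T^2$ statistic under large dimension. \emph{Ann. Appl. Probab.}, 21:1860--1910, 2011.

\bibitem[Vershynin(2018)]{Ver}
R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem[Wang(2027)]{Wang}
P.~Wang. When does covariance adjustment cost power in high-dimensional two-sample mean tests? arXiv:2612.45183, 2027.

\bibitem[Zhao and Feng(2026)]{ZF}
P.~Zhao and L.~Feng. Adaptive ridge-regularized Hotelling change-point tests for functional data. arXiv:2607.16976, 2026.

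\end{thebibliography}

\end{document}
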